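\documentclass{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\one{\mathbf{1}}
\def\eps{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}

\title{The interpolation threshold of shallow neural networks for binary labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many randomly labelled Gaussian points of $\RR^p$ can be classified without error by a network with one hidden layer of $h$ neurons, when $h\to\infty$ and $h=o(p)$. There is a sharp threshold, at $\frac12hp\log_2h$ points for the step activation and at $\frac13hp\log_2h$ points for ReLU. The weights are unrestricted.

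We also show that the capacity per weight of the fully connected committee machine has order $\log h$, and that the capacity per weight of the tree-like committee machine is bounded. Replica calculations had predicted the order $\sqrt{\log h}$ in both cases.
\end{abstract}

\section{Introduction}

The double descent curve of \cite{belkin} is organized around the interpolation threshold, the size at which a model becomes able to fit its training set. Constantinescu and Popescu \cite{CP} guarantee interpolation, in regression and in classification, with one hidden neuron per data point. We ask where the threshold for classification actually lies. For a single neuron and random labels, Cover \cite{cover} showed that it lies at $2p$ points in dimension $p$. For a network with a hidden layer, as far as we know, not even its order of magnitude had been established. We find its leading term for the step and ReLU activations, when the width is large but smaller than the dimension.

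\subsection{Interpolation of binary labels}

Baum \cite{baum} showed that $h$ step neurons fit any labels on about $hp$ points in general position. Results of the same order, some up to logarithmic losses, hold for ReLU and for smooth activations \cite{BELM,MT,MoZh}. Counting arguments give an upper bound $O(hp\log h)$, with leading term $hp\log_2h$ for step neurons \cite{BH,MD,BHLM}. Sakurai \cite{sakurai} showed that the logarithm appears in the VC dimension, by placing the inputs in a special configuration. Networks of growing depth can store far more \cite{VYS,YY}.

We prove that the logarithm is present for typical inputs, and that the counting bound has the wrong constant. The threshold is $\frac1rhp\log_2h$, with $r=2$ for the step function and $r=3$ for ReLU (Corollary \ref{c:main}). The number $r$ is the number of neurons needed to produce a bump supported on a slab. Our construction combines Baum's use of slabs with a second moment argument, which shows that a slab of width about $1/h$ stores $p\log_2h$ bits.

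\subsection{Noise stability and metric entropy}

The harder half is to show that no other use of the neurons is more efficient. We prove that a network whose normalized weight vectors have a Gram matrix of norm at most $r-\delta$ has a noise stable sign, whatever its biases and output weights (Theorem \ref{t:noise}). This is a relative of Peres's theorem on weighted majorities of independent bits \cite{peres}. As in Kane's work \cite{kane}, the proof iterates a weak anticoncentration estimate along random restrictions.

Any network can be brought into this form by revealing part of its input. We choose what to reveal by a variational principle, in the spirit of Forster's isotropic position \cite{forster} and Eldan's decompositions of measures \cite{eldan}. The amount of information revealed bounds the metric entropy of the class (Theorem \ref{t:entropy}).

\subsection{Committee machines}

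A committee machine takes the majority vote of $h$ sign neurons without biases. Its capacity is a classical subject in statistical mechanics \cite{BHS}. When $p\to\infty$ and then $h\to\infty$, replica calculations predict a capacity per weight of $\frac{16}{\pi}\sqrt{\ln h}$ for the tree-like machine \cite{MZ} and of $\frac{16}{\pi-2}\sqrt{\ln h}$ for the fully connected one \cite{urb,XKO}. Section \ref{s:com} shows that, for Gaussian inputs, the first prediction is too large and the second too small, each by an unbounded factor.

\section{Interpolation of binary labels}\label{s:lower}

A network of width $h$ is a function
\[
f(x)=a_0+\sum_{j=1}^h a_j\sigma(w_j\cdot x-b_j),\qquad x\in\RR^p,
\]
with arbitrary real parameters. Its classifier is $\one\{f>0\}$. It \emph{interpolates} the labels $y\in\{0,1\}^n$ on $x_1,\dots,x_n$ if $\one\{f(x_i)>0\}=y_i$ for all $i$.

\begin{ass}\label{a:1}
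The inputs $x_i$ are independent with law $\mathcal N(0,I_p)$. We have $h\to\infty$ and $h/p\to0$. Either $\sigma(t)=\one\{t>0\}$ and $r=2$, or $\sigma(t)=\max(t,0)$ and $r=3$.
\end{ass}

This assumption is in force unless stated otherwise. We write
\[
n_*=\frac1r\,hp\log_2h,\qquad L=\ln h,\qquad K=e^{\sqrt L}.
\]
Every power of $L$ is $K^{o(1)}$, and every power of $K$ is $h^{o(1)}$. The letters $c,C$ denote positive constants that may change from line to line.

\subsection{The capacity of one slab}

We use Talagrand's inequality in the following form.

\begin{thm}[\cite{KR}]\label{t:tal}
Let $g_1,\dots,g_n$ be independent and let $M=\max_{w\in\mathcal W}\sum_i\phi_{w,i}(g_i)$, where $\mathcal W$ is finite. Suppose that the summands are centered and bounded by $B$, and that each sum has variance at most $v$. Then
\[
\PP(|M-\EE M|\ge t)\le2\exp\big(-ct^2/(v+B\,\EE M+Bt)\big).
\]
\end{thm}

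Let $hp\le n\le hpL$ and let $p'\le p$ satisfy $p'=(1-o(1))p$. Call $z_1,\dots,z_n\in\RR^{p'}$ \emph{regular} if, for all unit vectors $u$ and all $t>0$,
\begin{equation}\label{e:reg}
\sum_i(z_i\cdot u)^2\le2n,\qquad \#\{i:|z_i\cdot u|\le t\}\le n(t+h^{-1/3}).
\end{equation}
Standard Gaussian points are regular with probability $1-o(1)$. This follows from the norm bound for Gaussian matrices and from the uniform law of large numbers for slabs, whose error is $O(\sqrt{p/n})$ in expectation \cite{versh}.

\begin{prop}\label{p:slab}
Fix $\eps\in(0,1)$ and let $z_1,\dots,z_n$ be regular. Let $P,Q\subset\{1,\dots,n\}$ be disjoint, with weights $\omega_i\in[0,L]$ whose sums satisfy $n/L^3\le\omega(P)\le\omega(Q)$. Put $\lambda=1+\omega(Q)/\omega(P)$ and let $g\sim\mathcal N(0,I_n)$. For large $h$, with probability at least $1-2e^{-cp/L^5}$, there are $w\in\RR^{p'}$ and $\vartheta>0$ such that the set $T=\{i\in P\cup Q:|g_i-z_i\cdot w|<\vartheta\omega_i\}$ satisfies
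\begin{equation}\label{e:slab}
|T\cap P|-L^2|T\cap Q|\ge(1-\eps)\frac{pL}{\ln\lambda}.
\end{equation}
\end{prop}

\begin{proof}
We obtain a small probability by the second moment method and then amplify it by concentration, as in \cite{frieze}. Set
\[
s=\Big(1-\frac\eps2\Big)\frac{pL}{\ln\lambda},\qquad\theta=\frac{s}{\omega(P)+\omega(Q)},\qquad\vartheta=\sqrt{\pi/2}\,\theta .
\]
Since $2\le\lambda\le1+L^4$, we have $p=o(s)$, $s\le2pL$, $\theta n\le2pL^4$ and $\theta\le2L^4/h$.

By comparing volumes, the ball of radius $1/K$ in $\RR^{p'}$ contains a $K/h$-separated set $\mathcal W$ of size $\lfloor(h/K^2)^{p'}\rfloor$. Thus $\ln|\mathcal W|=(1-o(1))pL$. For $w\in\mathcal W$, let $\chi_i(w)$ be the indicator that $i\in T$, let $\pi_i(w)$ be its mean, and let $S(w)$ be the left side of \eqref{e:slab}. We have
\[
\theta\omega_i\big(1-(z_i\cdot w)^2-1/h\big)\le\pi_i(w)\le\theta\omega_i ,
\]
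and so, by \eqref{e:reg},
\begin{equation}\label{e:flat}
\sum_{i\in P\cup Q}|\pi_i(w)-\theta\omega_i|\le p/K.
\end{equation}

Let $\lambda_i=\lambda$ on $P$ and $\lambda_i=0$ on $Q$. Define
\[
Z_w=\prod_{i\in P\cup Q}\Big(1+(\lambda_i-1)\frac{\chi_i(w)-\pi_i(w)}{1-\pi_i(w)}\Big).
\]
This is the density of a probability measure $\PP_w$ under which the $\chi_i(w)$ are independent with means $\lambda_i\pi_i(w)$. Under $\PP_w$, the variable $S(w)$ has mean $s+o(p)$ and variance at most $s$. Since $(\lambda-1)\omega(P)=\omega(Q)$, expanding the logarithms and using \eqref{e:flat} gives, on the event $|S(w)-s|\le p$,
\[
\ln Z_w=S(w)\ln\lambda-(\lambda-1)\theta\omega(P)+\theta\omega(Q)+o(p)=(1-\eps/2+o(1))pL
\]
$\PP_w$-almost surely. Hence the event $\mathcal A_w=\{S(w)\ge s-p,\ Z_w\le|\mathcal W|\}$ has $\PP_w(\mathcal A_w)\ge1/2$.

Let $w\ne w'$. The covariance of $\chi_i(w)$ and $\chi_i(w')$ is at most $\theta L$, and it can be positive only if $|z_i\cdot(w-w')|<2\vartheta L$. By \eqref{e:reg}, this happens for at most $nL^{O(1)}/K$ indices. Therefore
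\[
\EE Z_wZ_{w'}\le\exp\big(2\lambda^2\theta L\cdot nL^{O(1)}/K\big)\le e^{p/\sqrt K}.
\]
The sum $Y=\sum_wZ_w\one_{\mathcal A_w}$ thus satisfies $\EE Y\ge|\mathcal W|/2$ and $\EE Y^2\le2|\mathcal W|^2e^{p/\sqrt K}$. By Cauchy--Schwarz,
\begin{equation}\label{e:small}
\PP\big(\max_wS(w)\ge s-p\big)\ge\tfrac18e^{-p/\sqrt K}.
\end{equation}

Now let $M=\max_w(S(w)-\EE S(w))$. Theorem \ref{t:tal} applies with $B=L^2$ and $v=2pL^5$. Bernstein's inequality and a union bound give $\EE M\le CpL^3$. Hence $\PP(|M-\EE M|\ge p)\le2e^{-cp/L^5}$, which is smaller than the right side of \eqref{e:small}. By \eqref{e:flat}, the means $\EE S(w)$ differ from each other by $o(p)$. It follows that $\max_wS(w)\ge s-4p$ with probability at least $1-2e^{-cp/L^5}$. Since $p=o(s)$, this proves \eqref{e:slab}.
\end{proof}

\subsection{Construction of the network}

\begin{thm}\label{t:lower}
Fix $\eps\in(0,1)$ and let $n\le(1-\eps)n_*$. Any labels chosen independently of the inputs are interpolated by a network of width $h$, with probability $1-o(1)$. If moreover $p\ge h\ln^8h$, then with probability $1-o(1)$ all $2^n$ labelings can be interpolated.
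\end{thm}

\begin{proof}
We may take $n=\lfloor(1-\eps)n_*\rfloor$. The network we build does not vanish at any input, so we may also assume that the class with label $1$ is the smaller one. Write $x_i=(z_i,g_i^1,\dots,g_i^m)$ with $m=h$, and condition on regular $z_i$.

Let $Q$ be the class with label $0$, and let $P$ start as the class with label $1$. As long as $|P|\ge n/L^2$, apply Proposition \ref{p:slab} with $\eps/2$, with weights $\omega_i=1$ and with the next unused coordinate $g^t$. This gives a slab in $\RR^p$, and we remove its points from $P$. The current set $P$ is independent of $g^t$, so the probability of a failure within $h$ rounds is $o(1)$.

Consider $\Phi=\ln\binom{|P|+|Q|}{|P|}$, which lies between $0$ and $n\ln2$. Removing one point from $P$ lowers $\Phi$ by $\ln(1+|Q|/|P|)$, and this amount grows as $P$ shrinks. By \eqref{e:slab}, each round lowers $\Phi$ by at least $(1-\eps/2)pL$. The number of rounds is therefore at most
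\[
\frac{n\ln2}{(1-\eps/2)pL}\le\frac{1-\eps}{1-\eps/2}\cdot\frac hr .
\]

Write a slab as $\{|t|<\vartheta\}$ with $t$ affine. After shrinking it slightly, no input lies on its boundary. According to the activation, use the bump
\[
\sigma(t+\vartheta)-\sigma(t-\vartheta)\qquad\text{or}\qquad\sigma(t+\vartheta)-2\sigma(t)+\sigma(t-\vartheta).
\]
It has $r$ neurons, is positive at the inputs in the slab, and vanishes at the others. The sum of the bumps, minus a small constant, misclassifies fewer than $n/L^2$ points with label $1$. By \eqref{e:slab}, it misclassifies at most $n/L^2$ points with label $0$.

We correct these points by Baum's method. Any set of at most $p$ inputs lies on a hyperplane containing no other input. Adding a large multiple of a thin bump around that hyperplane corrects up to $p$ points with the same label. This costs $O(1+n/(pL^2))=o(h)$ neurons in all, which proves the first claim.

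For the second claim, take $m=\lceil hL^7\rceil=o(p)$. For a given pair $(P,Q)$, all $m$ coordinates fail with probability at most $(2e^{-cp/L^5})^m=o(3^{-n})$. So with probability $1-o(1)$ every admissible pair has a slab, and the construction succeeds for every labeling.
\end{proof}

\section{Noise stability of networks with spread weights}\label{s:noise}

In this section the inputs lie in $\RR^h$. We fix $\delta\in(0,1)$, and constants may depend on $\delta$.

\begin{defn}
Let $\mathcal C$ be the class of functions $f(x)=\ell(x)+\sum_ja_j\sigma(u_j\cdot x-b_j)$ with at most $h$ neurons, where $\ell$ is affine and the $u_j$ are unit vectors with $\sum_ju_ju_j^T\preceq(r-\delta)I$.

For $0<\eta\le1$, write a standard Gaussian vector as $x=\bar x+\eta\xi$, with $\bar x\sim\mathcal N(0,(1-\eta^2)I)$ and $\xi\sim\mathcal N(0,I)$ independent. Set
\[
U_\eta(f)=\inf_\Psi\PP\big(\Psi(\bar x)\ne\one\{f(x)>0\}\big),\qquad U_\eta=\sup_{f\in\mathcal C}U_\eta(f).
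\]
\end{defn}

If $f\in\mathcal C$, then the restriction $f_{\bar x}(\xi)=f(\bar x+\eta\xi)$ also belongs to $\mathcal C$. By the Markov property,
\begin{equation}\label{e:semi}
U_{\eta\eta'}(f)=\EE\,U_{\eta'}(f_{\bar x}).
\end{equation}
Affine functions satisfy $U_\eta(\ell)\le C\eta$.

\subsection{Two moment inequalities}

Let $\xi^1,\xi^2,\dots$ be finitely many independent standard Gaussian vectors. A \emph{ridge variable} in the unit direction $u_j$ is a variable $Y_j=\phi_j(u_j\cdot\xi^1,u_j\cdot\xi^2,\dots)$. Put $G_{jl}=u_j\cdot u_l$, and let $\phi^{(m)}$ be the Hermite component of $\phi$ of degree $m$. Mehler's formula reads
\begin{equation}\label{e:mehler}
\EE Y_jY_l=\sum_{m\ge0}G_{jl}^m\langle\phi_j^{(m)},\phi_l^{(m)}\rangle .
\end{equation}
It also holds with Brownian motions in place of the $\xi^i$ \cite{janson}. For $m\ge1$, the entrywise power $(G_{jl}^m)$ has operator norm at most $\|G\|$, by Schur's theorem. We write $D(g)$ for the Gaussian $L^2$ distance from $g$ to the affine functions.

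\begin{prop}\label{p:mom}
Suppose that $\|G\|\le4$, and that for each $j$ at most one $l\neq j$ has $G_{jl}^2>1-\delta/4$.
\begin{enumerate}
\item Centered ridge variables satisfy $\EE(\sum_jY_j)^4\le C(\sum_j\EE Y_j^2)^2+C\sum_j\EE Y_j^4$.
\item If $g_j(\xi)=\ell_j(\xi)\one\{u_j\cdot\xi>b_j\}$ with $\ell_j$ affine, then $D(\sum_jg_j)^2\le C\sum_jD(g_j)^2$.
\end{enumerate}
\end{prop}

\begin{proof}
1. Realize the $\xi^i$ as endpoints of Brownian motions $B^i$. Each $Y_j$ is a stochastic integral in the filtration of the processes $u_j\cdot B^i$. Call its quadratic variation $Q_j$. The quadratic variation of $\sum Y_j$ is at most $4\sum Q_j$. By \eqref{e:mehler}, $\Var(\sum Q_j)\le4\sum\EE Q_j^2$. We have $\EE Q_j=\EE Y_j^2$, and the Burkholder--Davis--Gundy inequalities give $\EE(\sum Y_j)^4\le C\,\EE(\sum Q_j)^2$ and $\EE Q_j^2\le C\,\EE Y_j^4$. The claim follows.

2. Write $g_j=\phi_j(u_j\cdot\xi)+\psi_j(u_j\cdot\xi)\,v_j\cdot\xi$ with a unit vector $v_j\perp u_j$. Its component of degree $m\ge2$ is a combination of the orthonormal functions $H_m(u_j\cdot\xi)$ and $H_{m-1}(u_j\cdot\xi)\,v_j\cdot\xi$, where $H_m$ is the normalized Hermite polynomial. It is enough to bound the Gram matrices of these two families uniformly in $m$. The first is $(G_{jl}^m)$. The second has entries
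\[
(v_j\cdot v_l)G_{jl}^{m-1}+(m-1)(u_j\cdot v_l)(u_l\cdot v_j)G_{jl}^{m-2}.
\]
For $m\ge4$ its absolute row sums are at most $2+4m(1-\delta/4)^{m/2-2}$. For $m=2,3$, note that it is the Gram matrix of the symmetrizations of the tensors $\sqrt m\,v_j\otimes u_j^{\otimes(m-1)}$. Its norm is therefore at most $4m$.
\end{proof}

\subsection{The stability theorem}

\begin{prop}\label{p:step}
Let $\eta=K^{-5}$. Then $U_{\eta\eta'}\le(1-c)U_{\eta'}+o(1)$, uniformly over $\eta'\le\eta$.
\end{prop}

\begin{proof}
Let $f\in\mathcal C$. We will rescale $f$ so that it is nearly affine at scale $\eta$, and yet of size at least $c$ with probability at least $c$. All estimates are uniform in $f$.

\emph{Step 1: blocks and normalization.} Put $t_j(x)=u_j\cdot x-b_j$. Outside an event of probability $o(1)$, all neurons with $|b_j|>3\sqrt L$ agree with affine functions. So we assume $|b_j|\le3\sqrt L$ for every $j$. With $\varphi$ the standard normal density, set
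\[
\rho=K^{-2},\qquad q_j=\rho\varphi(b_j)\ge h^{-5}.
\]

Call $j\ne l$ \emph{partners} if $G_{jl}^2>1-\delta/2$. Since $\sum_lG_{jl}^2\le r-\delta$, a step neuron has no partner and a ReLU neuron has at most one. Using $\sigma(t)=\sigma(-t)+t$, we arrange that $G_{jl}>0$ for partners. Then
\[
t_l/G_{jl}=t_j+\zeta,\qquad\zeta(x)=v\cdot x+\beta,\qquad v\perp u_j .
\]
Put $s=|v|+|\beta|$. If $s\le1/K$ for one of the two orderings of the pair, fix that ordering and merge the two neurons into a \emph{block}. Every other neuron is a block by itself. Block $k$ computes a function
\[
g_k=a\sigma(t)+a'\sigma(t+\zeta),
\]
where $a'=\zeta=s=0$ for a single neuron. Let $q_k$ be the value $q_j$ of its first neuron. The value for the second neuron is $(1+o(1))q_k$. Define the amplitude
\[
A_k=|a|\quad\text{(step)},\qquad A_k=|a+a'|\rho+|a'|\min(s,\rho)\quad\text{(ReLU)}.
\]
Note that $|a'|s\le KA_k$. Blocks with $A_k=0$ vanish and are discarded.

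Two observations are used throughout. First, for $0\le\lambda\le1$ and a centered Gaussian input with covariance between $(1-\rho^2)I$ and $I$, the form $t+\lambda\zeta$ has density $(1+o(1))q_k/\rho$ on $[-L^2/K,L^2/K]$. Second, events on which a standard Gaussian exceeds $cL$ contribute $e^{-cL^2}$, which is negligible compared with every power of $h$.

Let $\kappa\in(0,1)$ be a small constant, chosen in Step 4. The forms $t_j(x)$ and $t_j(\bar x)$ have different signs with probability at most $Cq_j\eta/\rho$. If $\sum_kq_k\le\kappa$, then with probability $1-o(1)$ this happens for no $j$. In that case $f_{\bar x}$ agrees with an affine function with probability $1-o(1)$, so $U_{\eta\eta'}(f)=o(1)$ and we are done. Otherwise, we multiply $f$ by a positive number so that
\begin{equation}\label{e:norm}
\sum_kq_k\min(A_k^2,1)=\kappa .
\end{equation}

\emph{Step 2: $f$ is nearly affine at scale $\eta$.} We claim that there are affine functions $\ell_{\bar x}$ with
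\begin{equation}\label{e:aff}
f_{\bar x}(\xi)-\ell_{\bar x}(\xi)\longrightarrow0\quad\text{in probability.}
\end{equation}
The blocks with $A_k>1$ have $\sum q_k\le\kappa$, so the preceding argument handles them. For the other blocks, write $g_k=a\one\{t>0\}$ or
\[
g_k=(a+a')\,t\,\one\{t>0\}+\int_0^1a'\zeta\,\one\{t+\lambda\zeta>0\}\,d\lambda .
\]
For each $\lambda$, the directions of the forms $t+\lambda\zeta$ satisfy the hypotheses of Proposition \ref{p:mom}. Indeed, up to factors $1+o(1)$ they are convex combinations of the two directions of a block, and $|v|=o(1)$.

Given $\bar x$, each term becomes affine if its indicator is evaluated at $\bar x$. This changes the term with probability at most $Cq_k\eta/\rho$, and then by at most $CLKA_k$, up to negligible events. Part 2 of Proposition \ref{p:mom}, applied given $\bar x$, together with convexity in $\lambda$, yields
\[
\EE\,D\Big(\sum_{A_k\le1}g_k(\bar x+\eta\,\cdot)\Big)^2\le CL^2K^2\frac\eta\rho\sum_{A_k\le1}q_kA_k^2=o(1).
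\]
This proves \eqref{e:aff}.

\emph{Step 3: second differences.} Let $x_0\sim\mathcal N(0,(1-\rho^2)I)$ and let $\xi^1,\dots,\xi^4$ be standard Gaussian vectors, all independent. Define
\[
\Delta g=\sum_{i\in\{1,2\}}\sum_{i'\in\{3,4\}}(-1)^{i+i'}g\big(x_0+\rho(\xi^i+\xi^{i'})/\sqrt2\big).
\]
Each of the four points is standard Gaussian, and $\Delta$ annihilates affine functions. We freeze $\zeta$ at $x_0$ and put
\[
\tilde g_k=a\sigma(t)+a'\sigma(t+\zeta(x_0)),\qquad X_k=\Delta\tilde g_k .
\]
Given $x_0$, the $X_k$ are ridge variables. They are odd under each of the exchanges $\xi^1\leftrightarrow\xi^2$ and $\xi^3\leftrightarrow\xi^4$, so they have no components of degree $0$ or $1$. For a fixed $T\ge1$, let
\[
S_T=\sum_{A_k\le T}X_k,\qquad V_T=\sum_{A_k\le T}q_kA_k^2\le T^2\kappa .
\]
We prove the following, with constants independent of $\kappa$ and $T$:
\begin{align}
&\textstyle\sum_{A_k\le T}\Delta g_k-S_T\to0\quad\text{in probability},\label{e:freeze}\\
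&\PP(|X_k|\ge cA_k)\ge cq_k,\qquad\PP(|\Delta g_k|\ge cA_k)\ge cq_k,\label{e:one}\\
&\EE S_T^2\ge cV_T,\qquad\EE S_T^4\le CT^2V_T.\label{e:moments}
\end{align}

For \eqref{e:freeze}, note that at the point $x_0+\rho\xi$,
\[
g_k-\tilde g_k=\int_0^1a'\rho\,(v\cdot\xi)\,\one\{t+\zeta(x_0)+\lambda\rho\,v\cdot\xi>0\}\,d\lambda,\qquad|a'|\rho|v|\le A_k/K.
\]
As in Step 2, the sum of these functions over $A_k\le T$ has mean squared distance at most $CL^2K^{-2}V_T=o(1)$ from the affine functions of $\xi$. Applying $\Delta$ gives \eqref{e:freeze}. The same formula shows that $|\Delta g_k-X_k|\le CLA_k/K$ outside a negligible event. So the second half of \eqref{e:one} follows from the first.

For the first half, write the four values of $t$ as $y$, $y+d_1$, $y+d_2$, $y+d_1+d_2$. With probability at least $c$, we have $d_1,d_2\in[\rho,2\rho]$, $|y-t(x_0)|\le\rho$ and $s/10\le|\zeta(x_0)|\le10s$. These quantities are independent of $t(x_0)$, and we condition on them. For the step function, $|X_k|=A_k$ for $y$ in an interval of length $\rho$. For ReLU,
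\[
X_k=(a+a')\tau(y)+a'\big(\tau(y+\zeta(x_0))-\tau(y)\big),
\]
where $\tau$ is the trapezoid with slopes $\pm1$, base $[-d_1-d_2,0]$ and height $\min(d_1,d_2)$. Integrating this identity, and using the triangle inequality, gives respectively
\[
\int|X_k|\,dy\ge|a+a'|\rho^2,\qquad\int|X_k|\,dy\ge c|a'|\rho\min(s,\rho)-4|a+a'|\rho^2 .
\]
Hence $\int|X_k|\,dy\ge c\rho A_k$. Also $|X_k|\le CA_k$, and the support in $y$ has length at most $C\rho$. So $|X_k|\ge cA_k$ on a set of values $y$ of length at least $c\rho$, within $C/K$ of zero. The density estimate of Step 1 now gives \eqref{e:one}.

For \eqref{e:moments}, let $R_j=\sum_{i=1}^4|u_j\cdot\xi^i|$, and let $R$ be this sum for the first neuron of block $k$. Put $z_k=1+|\zeta(x_0)|/s$, with $z_k=1$ if $s=0$. For ReLU, the function $\sigma(\cdot+\zeta)-\sigma$ is $1$-Lipschitz and bounded by $|\zeta|$. Thus, for both activations,
\[
|X_k|\le CA_kz_k(1+R)\sum_{j\in k}\one\{|t_j(x_0)|\le\rho R\}.
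\]
Consequently $\EE X_k^4\le Cq_kA_k^4$, and
\[
e_k:=\EE[X_k^2\mid x_0]\le Cz_k^2\alpha_k,\qquad\text{where}\quad\alpha_k=A_k^2\sum_{j\in k}e^{-ct_j(x_0)^2/\rho^2}.
\]

Neurons $j,l$ in different blocks satisfy
\begin{equation}\label{e:trans}
\PP\big(|t_j(x_0)|\le L\rho,\ |t_l(x_0)|\le L\rho\big)\le CL^2K^{-1}\sqrt{q_jq_l}.
\end{equation}
Indeed, the first event has probability at most $CLq_j$. Given $t_j(x_0)$ in that range, the second has probability at most $CL\rho$ if $j,l$ are not partners. If they are unmerged partners, it has probability at most $CL\rho/s\le CL/K$. Exchanging $j$ and $l$ and taking the geometric mean gives \eqref{e:trans}.

Let $G_{kk'}$ be the inner product of the first directions of two different blocks. Apply \eqref{e:mehler} given $x_0$, and then \eqref{e:trans}:
\[
|\EE X_kX_{k'}|\le G_{kk'}^2\,\EE\sqrt{e_ke_{k'}}\le o(1)\,G_{kk'}^2A_kA_{k'}\sqrt{q_kq_{k'}}.
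\]
These terms sum to $o(V_T)$. The diagonal terms sum to at least $cV_T$ by \eqref{e:one}. This proves the first half of \eqref{e:moments}.

For the second half, divide by $T$, so that all amplitudes involved are at most $1$ and $V=\sum q_kA_k^2\le1$. Let $W=\sum\alpha_k$ and $W'=\sum z_k^8\alpha_k$. Then $\EE W+\EE W'\le CV$. Part 1 of Proposition \ref{p:mom}, applied to $W-\EE W$, gives $\EE W^4\le CV$, and hence $\EE W^3\le CV$. By H\"older's inequality,
\[
\EE\Big(\sum e_k\Big)^2\le C\,\EE\big[W^{3/2}W'^{1/2}\big]\le C(\EE W^3\,\EE W')^{1/2}\le CV.
\]
Applying part 1 again, now to the $X_k$ given $x_0$, completes the proof of \eqref{e:moments}.

\emph{Step 4: weak anticoncentration.} We claim that, for a constant $c_0>0$,
\begin{equation}\label{e:anti}
\PP(|f(x)|\ge c_0)\ge c_0.
\end{equation}
It is enough to prove such a bound for $\Delta f=\sum_k\Delta g_k$. Let $E_j=\{|t_j(x_0)|\le\rho R_j\}$. Then $\PP(E_j)\le Cq_j$, and neuron $j$ contributes nothing to $\Delta f$ outside $E_j$. Let $T$ be a large constant, and put $N=\sum_{A_k>T}q_k$.

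Suppose first that $N\le\kappa T^{-3}$. Then $V_T\ge\kappa/2$ by \eqref{e:norm}. The Paley--Zygmund inequality and \eqref{e:moments} give $\PP(S_T^2\ge c\kappa)\ge c\kappa T^{-2}$. The blocks with $A_k>T$ contribute with probability at most $C\kappa T^{-3}$. For large $T$, the claim follows from \eqref{e:freeze}.

Suppose now that $N>\kappa T^{-3}$. Let $j$ range over the neurons in blocks of amplitude greater than $T$. Let $l$ range over the neurons in blocks of amplitude greater than $1$, other than the block of $j$. We show that
\begin{equation}\label{e:pairs}
\sum_{j,l}\PP(E_j\cap E_l)\le C\kappa N+o(1).
\end{equation}
Partners contribute $o(1)$ by \eqref{e:trans}. For the other pairs, apply \eqref{e:mehler} to the ridge variables $\one_{E_j}$. The term $m=0$ contributes at most $C\kappa N$. The matrix with entries $G_{jl}^m$ on distinct non-partners, and zero elsewhere, has norm at most $5$ for $m=1$ and at most $3(1-\delta/2)^{m/2-1}$ for $m\ge2$. Hypercontractivity gives $\|\phi^{(m)}\|_2\le3^{m/2}\|\phi\|_{4/3}$, so
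\[
\|\one_{E_j}^{(m)}\|_2^2\le Cq_j\min(1,3^m\sqrt\rho).
\]
The $q_j$ involved have bounded sum. Hence the terms with $m\ge1$ sum to $o(1)$, by dominated convergence. This proves \eqref{e:pairs}.

Fix $\kappa$ small enough that $C\kappa$ in \eqref{e:pairs} is less than half the constant in \eqref{e:one}. Then, with probability at least $cN-o(1)$, some block has $|\Delta g_k|\ge cT$ while no other block of amplitude greater than $1$ contributes. By \eqref{e:freeze} and \eqref{e:moments} for $S_1$, the remaining blocks cancel half of this amount with probability at most $C\kappa T^{-4}+o(1)$. Since $N>\kappa T^{-3}$, the claim again follows for large $T$.

\emph{Step 5: conclusion.} By \eqref{e:aff}, \eqref{e:anti} and Chebyshev's inequality, there is $c_1>0$ such that the event $\mathcal G=\{\|\ell_{\bar x}\|_2\ge c_1\}$ has probability at least $c_0/2$. On $\mathcal G$ we have $\PP(|\ell_{\bar x}(\xi)|\le t\mid\bar x)\le Ct/c_1$. So, by \eqref{e:aff}, the probability that $\mathcal G$ holds and the signs of $f_{\bar x}$ and $\ell_{\bar x}$ differ is $o(1)$. It follows that
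\[
\EE[\one_{\mathcal G}\,U_{\eta'}(f_{\bar x})]\le C\eta'+o(1)=o(1).
\]
Outside $\mathcal G$ we use $U_{\eta'}(f_{\bar x})\le U_{\eta'}$. The proposition follows from \eqref{e:semi}.
\end{proof}

\begin{thm}\label{t:noise}
For all $\delta,\eps\in(0,1)$ there is $J>0$ such that, for large $h$, every $f\in\mathcal C$ satisfies $U_{K^{-J}}(f)\le\eps$.
\end{thm}

\begin{proof}
For fixed $m$, iterating Proposition \ref{p:step} gives $U_{K^{-5(m+1)}}\le(1-c)^m+o(1)$.
\end{proof}

\section{The interpolation threshold}\label{s:upper}

Let $\mathcal F_p$ be the set of classifiers of networks of width $h$ on $\RR^p$. The distance between two classifiers is the standard Gaussian measure of the set where they differ.

We recall the usual counting bound. On $N\ge4hp$ points, the hidden layer has at most $(eN/(p+1))^{h(p+1)}$ activation patterns. For each pattern, the output vectors lie in a linear space of dimension at most $(h+1)(p+1)$. By Sauer's lemma, the number of labelings is at most
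\begin{equation}\label{e:growth}
\Pi_p(N)=(eN/p)^{6hp}.
\end{equation}

\begin{thm}\label{t:entropy}
For every fixed $\eps>0$, the class $\mathcal F_p$ contains an $\eps$-net of cardinality at most $2^{(1+o(1))n_*}$.
\end{thm}

\begin{proof}
Fix small $\eps,\delta>0$. Every element of $\mathcal F_p$ has the form $F(Ox)$, where $F\in\mathcal F_h$ and $O\in\RR^{h\times p}$ has orthonormal rows.

\emph{Step 1: a net for $F$.} If $M$ classifiers in $\mathcal F_h$ are pairwise $\eps$ apart, then $\lceil3\eps^{-1}\ln M\rceil$ Gaussian points distinguish all of them with positive probability. By \eqref{e:growth} in dimension $h$, this forces $\ln M\le C_\eps h^2L=o(hpL)$. So we may restrict $F$ to an $\eps$-net of negligible size. Fix $F=\one\{f>0\}$ in this net. By homogeneity, we may assume that the weight vectors $w_j$ of $f$ have length $1$.

\emph{Step 2: the variational problem.} For $0\prec\Gamma\preceq I_h$, put $\theta_j^2=w_j^T\Gamma w_j$, and let $\theta=1/(hL)$. Choose $\Gamma$ minimizing
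\[
-(r-\delta)\ln\det\Gamma+\sum_j\ln\max(\theta_j^2,\theta^2).
\]
A minimizer exists because this expression tends to infinity as $\det\Gamma\to0$. Its value at $I$ is zero, so
\begin{equation}\label{e:det}
\tfrac12\ln\det\Gamma^{-1}\le\frac{h\ln(hL)}{r-\delta}.
\end{equation}
For a unit vector $v$, differentiate along $\Gamma^{1/2}(I-tvv^T)\Gamma^{1/2}$ at $t=0^+$. With $u_j=\Gamma^{1/2}w_j/\theta_j$, minimality gives
\begin{equation}\label{e:frame}
\sum_{j:\,\theta_j>\theta}(u_j\cdot v)^2\le r-\delta .
\end{equation}

Write a standard Gaussian vector of $\RR^h$ as $X=X_0+\Gamma^{1/2}x$, with $X_0\sim\mathcal N(0,I-\Gamma)$ independent of the standard Gaussian $x$. If $\theta_j\le\theta$, then $X$ and $X_0$ lie on different sides of the hyperplane of neuron $j$ with probability at most $C\theta$. Outside an event of probability $C/L$, all these neurons can therefore be replaced by affine functions depending on $X_0$. By \eqref{e:frame}, the resulting function of $x$ belongs to $\mathcal C$.

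Apply Theorem \ref{t:noise} given $X_0$, and put $\Sigma=K^{-2J}\Gamma$. Given $(X_0,\bar x)$, the law of $X$ is $\mathcal N(\bar X,\Sigma)$ with $\bar X=X_0+\Gamma^{1/2}\bar x$. Hence $F(X)$ can be predicted from $\bar X$ with error at most $\eps+o(1)$. Let $B=(\Sigma(I-\Sigma)^{-1})^{1/2}$, and let $g$ be an independent standard Gaussian vector. The pair $(X,\bar X)$ has the same law as $(X,(I-\Sigma)(X+Bg))$. Thus there is a measurable $\Psi$ with
\begin{equation}\label{e:pred}
\PP\big(\Psi(X+Bg)\ne F(X)\big)\le\eps+o(1).
\end{equation}

\emph{Step 3: a net for $O$.} Let $\nu_O$ be the law of $\hat O=O+BZ/\sqrt p$, where $Z$ is a standard Gaussian $h\times p$ matrix. Let $\nu$ be the law of a matrix with independent $\mathcal N(0,(I+B^2)/p)$ columns. Since $OO^T=I$, the formula for the relative entropy of Gaussian measures and \eqref{e:det} give
\[
H:=\mathrm{KL}(\nu_O\,\|\,\nu)=\frac p2\ln\det\Sigma^{-1}\le(1+o(1))\frac{hpL}{r-\delta}.
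\]

Now let $x\sim\mathcal N(0,I_p)$. Given $x$, the vector $\hat Ox$ has the law of $Ox+(|x|/\sqrt p)Bg$. Since $|x|^2/p-1$ is of order $p^{-1/2}$ and $h=o(p)$, removing the factor $|x|/\sqrt p$ changes this law by $o(1)$ in expected total variation. By \eqref{e:pred}, the classifier $\Psi(\hat O\,\cdot)$ is at expected distance at most $2\eps$ from $F(O\,\cdot)$.

Let $\mathcal A_O$ be the set of $\hat O$ for which this distance is at most $\sqrt\eps$. Markov's inequality gives $\nu_O(\mathcal A_O)\ge1-2\sqrt\eps$. The data processing inequality then gives
\[
\ln\frac1{\nu(\mathcal A_O)}\le\frac{H+\ln2}{1-2\sqrt\eps}.
\]
If the classifiers $F(O\,\cdot)$ in a family are pairwise more than $2\sqrt\eps$ apart, their sets $\mathcal A_O$ are disjoint. So the right side also bounds the logarithm of the size of the family.

Taking a maximal family for each $F$, we obtain a $3\sqrt\eps$-net of $\mathcal F_p$ whose size has logarithm at most
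\[
\frac{(1+o(1))\,hpL}{(r-\delta)(1-2\sqrt\eps)}.
\]
Since $\eps$ and $\delta$ can be taken arbitrarily small, the theorem follows.
\end{proof}

The sample size $n_*$ is too small for the usual uniform law of large numbers to apply to $\mathcal F_p$. The next proof needs it only for sets of small measure.

\begin{thm}\label{t:upper}
Fix $\eps\in(0,1)$ and let $n\ge(1+\eps)n_*$. With probability $1-o(1)$, networks of width $h$ interpolate at most a fraction $2^{-\eps n_*/2}$ of all labelings.
\end{thm}

\begin{proof}
We may take $n=\lceil(1+\eps)n_*\rceil$. Choose a constant $\beta>0$ such that Hamming balls of radius $\beta n$ have at most $2^{\eps n_*/4}$ elements. Let $\alpha>0$ be a small constant. Let $\mathcal B$ be the event that two classifiers in $\mathcal F_p$ at distance at most $\alpha$ disagree on at least $\beta n$ inputs.

Extend the sample to $N=\lceil n/\alpha\rceil$ independent points. On $\mathcal B$, with conditional probability at least $1/2$, the same two classifiers disagree on at most $3n$ of the $N$ points, by Markov's inequality. Now condition on the unordered set of $N$ points. A fixed subset with at most $3n$ elements contains $\beta n$ of the first $n$ points with probability at most $2^n(3\alpha)^{\beta n}$. There are at most $\Pi_p(N)^2\le e^{39n}$ disagreement sets, for large $h$. Hence
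\[
\PP(\mathcal B)\le2e^{39n}2^n(3\alpha)^{\beta n},
\]
which tends to zero if $\alpha$ is small enough.

Outside $\mathcal B$, every interpolated labeling is within Hamming distance $\beta n$ of the labeling produced by an element of an $\alpha$-net. By Theorem \ref{t:entropy}, there are at most $2^{(1+\eps/2)n_*}$ such labelings.
\end{proof}

\begin{cor}\label{c:main}
Under Assumption \ref{a:1}, let the labels be uniformly random and independent of the inputs. For every fixed $\eps\in(0,1)$,
\[
\PP(\text{some network of width $h$ interpolates})\longrightarrow
\begin{cases}1&\text{if }n\le\frac{1-\eps}{r}\,hp\log_2h,\\[3pt]0&\text{if }n\ge\frac{1+\eps}{r}\,hp\log_2h.\end{cases}
\]
Equivalently, if $n/p\to\infty$ and $n=o(p^2\log p)$, then the smallest interpolating width is $(r+o(1))\,\frac{n}{p\log_2(n/p)}$ in probability.
\end{cor}

\begin{proof}
Combine Theorems \ref{t:lower} and \ref{t:upper}.
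\end{proof}

\section{The capacity of committee machines}\label{s:com}

For odd $h$, the fully connected committee machine is the network $f(x)=\sum_{j=1}^h\sgn(w_j\cdot x)$. It has $hp$ weights. Theorem \ref{t:upper} bounds its capacity per weight by $(\frac12+o(1))\log_2h$. This order is attained.

\begin{thm}
Let the inputs be standard Gaussian, let $h\to\infty$ with $h=o(p)$, and let $n\le\frac1{50}hp\ln h$. Any labels chosen independently of the inputs are interpolated by a fully connected committee machine, with probability $1-o(1)$.
\end{thm}

\begin{proof}
Take $n=\lfloor hpL/50\rfloor$. Split the coordinates as in Theorem \ref{t:lower}, reserving one more coordinate $x^0$, and set $\omega_i=|x_i^0|$. We must give a prescribed sign to each score $\sgn(x_i^0)f(x_i)$. The pair of neurons
\[
\sgn(v\cdot x+\vartheta x^0)+\sgn(-v\cdot x+\vartheta x^0)
\]
adds $2\sgn\vartheta$ to the score on the wedge $|v\cdot x|<|\vartheta x^0|$, and adds $0$ outside its closure. By general position, a thin wedge can add $2$ or $-2$ on any chosen set of at most $p-1$ inputs without affecting the others.

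With probability $1-o(1)$, the following three facts hold. Fewer than $p$ points have $\omega_i>L$, and we set these points aside. We have $\sum_i\omega_i\le n$. Finally, $\#\{i:\omega_i\le t\}\le n(t+n^{-1/3})$ for all $t>0$. The last fact implies $\omega(P)\ge|P|^2/(6n)\ge n/L^3$ whenever $|P|\ge3nL^{-3/2}$.

Among the remaining points, let $P$ be those that need a positive score and $Q$ the others. By symmetry we may assume $\omega(P)\le\omega(Q)$. Start with the neuron $\sgn(-x^0)$, which gives every point the score $-1$. As long as $|P|\ge3nL^{-3/2}$, add a wedge given by Proposition \ref{p:slab}, with $\eps=1/2$ and a fresh coordinate, and remove its points from $P$. Each wedge lowers the quantity $\sum_{k=1}^{|P|}\ln(1+6n^2/k^2)\le4n$ by at least $pL/2$. So we use at most $8n/(pL)$ wedges.

After each wedge, use thin wedges to cancel its effect on $Q$ and on the points set aside. By \eqref{e:slab}, the wedges contain at most $n/L^2$ points of $Q$, counted with multiplicity. The cancellations therefore need two thin wedges per round and $o(h)$ more in total. The points that still need a positive score take another $o(h)$ thin wedges. Altogether we use at most $48n/(pL)+o(h)<h$ neurons. We fill the remaining places with pairs that cancel.
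\end{proof}

In the tree-like machine, the input is divided into blocks $x^1,\dots,x^h\in\RR^{p/h}$, and $f(x)=\sum_j\sgn(w_j\cdot x^j)$ with $w_j\ne0$. It has $p$ weights. The following bound uses only the standard margin argument of \cite{KP}, and it does not require Assumption \ref{a:1}.

\begin{prop}
There are absolute constants $C,c>0$ such that the following holds for every $h$ dividing $p$. If $n\ge Cp$, then fixed labels on $n$ standard Gaussian inputs are interpolated by a tree-like committee machine with probability at most $e^{-cn}$.
\end{prop}

\begin{proof}
Let $\psi(t)=\min(\max(-t,0),1)$ and
\[
\mathcal R(w)=\frac1n\sum_i\psi\big((2y_i-1)f(x_i)/\sqrt h\big).
\]
Interpolation implies $\mathcal R(w)=0$. For fixed $w$, the variable $f(x_i)$ is a sum of $h$ independent signs, so $\EE\mathcal R(w)\ge c$.

Half-spaces in $\RR^{p/h}$ have Rademacher complexity at most $C\sqrt{p/(hn)}$ \cite{versh}. By symmetrization and contraction,
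\[
\EE\sup_w\big(\EE\mathcal R(w)-\mathcal R(w)\big)\le\frac{2}{\sqrt h}\cdot h\cdot C\sqrt{\frac p{hn}}=2C\sqrt{\frac pn}.
\]
This is at most $c/2$ when $n/p$ exceeds a large constant. The bounded differences inequality finishes the proof.
\end{proof}

\section{Extensions and Comments}

Corollary \ref{c:main} holds with $r=3$ for leaky ReLU and for the absolute value. Their second differences give the same bumps as ReLU, and a network with either activation is a ReLU network with two more neurons.

Theorem \ref{t:lower} extends to other activations by rescaling, since the constructed network does not vanish at any input. It holds with $r=2$ when $\sigma$ has two different finite limits at $\pm\infty$, as for the sigmoid and $\tanh$. It holds with $r=3$ when $\sigma(\lambda t)/\lambda\to\max(t,0)$, as for softplus and GELU. All these networks therefore fit random binary labels with $o(n)$ parameters, whereas arbitrary real labels require at least $n$ parameters when $\sigma$ is locally Lipschitz. We do not prove matching upper bounds for smooth activations.

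The condition $h=o(p)$ is used in both halves of the argument. It provides a fresh coordinate for each slab, and it makes the net for $\mathcal F_h$ negligible. We leave open the threshold for larger widths, as well as the exact constants for the two committee machines.

Finally, the slabs of Proposition \ref{p:slab} are selected from exponentially many candidates. We do not know whether a polynomial time algorithm can fit an unbounded number of random labels per weight with one hidden layer.

\end{document}
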